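# Diffusion Models are Instance-Optimal Distribution Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for diffusion models are usually worst-case bounds over a class of distributions, and the class is used to design the score network. This paper proves a guarantee that refers to no class. One ReLU network is drawn from the Gibbs distribution of the noise-prediction loss under a description-length prior, with nothing tuned to the data distribution $P$. The generated distribution attains the local minimax risk at $P$, up to a polylogarithmic factor and an additive $n^{-1/2}$, both in total variation and in Wasserstein distance. The benchmark is the best estimator that is told the mass and the smoothness of $P$ at every location and scale, within a factor of two. We assume only a very weak tail bound and, for total variation, the absence of near-atoms. The key fact is that Gibbs training on one global squared loss satisfies a spatially localized $L^1$ oracle inequality on each range of noise levels. The same model is nearly minimax, adaptively and under misspecification, over the whole Besov range $s>d(1/p-1)_+$ and over unions of curved manifolds.

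## 1 Introduction

A diffusion model learns to remove Gaussian noise from corrupted data, and generates by applying the learned denoiser repeatedly to pure noise (Ho et al., 2020; Song et al., 2021). Oko, Akiyama and Suzuki (2023) showed that this is a statistically efficient way to learn a distribution. They considered Besov densities that are bounded above and below on a cube and smooth near its boundary. For these they obtained nearly minimax rates in total variation (TV) and in the Wasserstein distance $W_1$.

Their $W_1$ theorem trains a separate network on each dyadic range of noise levels, with sizes computed from the smoothness. They remarked (their Section 5.2) that a single network might allocate its capacity in this way by itself. The same issue arises in space. A distribution can be smooth in some places, rough in others and absent from most, so the right allocation depends on location as well as noise level. A bound on the total squared score error sees none of this. We therefore ask:

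*Can one score network, trained on one loss, allocate its capacity correctly at every location and noise level? Is the resulting model optimal for the distribution at hand, and not only for the worst member of a class?*

**Minimax analyses.** Later work removed the density lower bound for smoothness at most two (Zhang et al., 2024; Gao & Jiao, 2026) and removed logarithmic factors with explicit score estimators (Dou et al., 2024). Manifolds were treated by Tang & Yang (2024), Azangulov et al. (2024) and Fu et al. (2026). These are worst-case results for specified classes. Recent sharp $W_1$ bounds still assemble the score from networks designed for different time intervals (Stéphanovitch et al., 2025; Fu et al., 2026).

**Distribution-dependent analyses.** Chakraborty et al. (2026) bound the error of a suitably tuned diffusion model through an intrinsic dimension of $P$. Their rates are those of the empirical measure and gain nothing from smoothness. Outside diffusion modeling, Feldman et al. (2024) call an estimator instance-optimal if it competes with the minimax risk over $\{P':P/2\le P'\le 2P\}$. That neighborhood also ignores smoothness. We use a smaller one, whose members are as smooth as $P$ on every dyadic cube. This makes the benchmark harder to meet, often by a power of $n$.

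### 1.1 Our contributions

We answer both questions affirmatively for Gibbs training. All upper bounds concern one estimator, which depends only on the sample and the dimension.

1. **A local oracle inequality (Theorem 4.1).** On each dyadic range of noise levels, the trained network competes in $L^1$ with every network. A part of the competitor is charged according to the probability of the region that it affects.
2. **Instance optimality (Theorem 5.3).** In TV and in Wasserstein distance, the error at $P$ is at most a polylogarithmic factor times the sum of $n^{-1/2}$ and the local minimax risk at $P$. The bound includes time discretization. To our knowledge, it is the first such guarantee for a diffusion model.
3. **Minimax rates as corollaries (Corollary 5.4 and Theorem 6.1).** We obtain the Besov rates for all $s>d(1/p-1)_+$, with no upper bound, lower bound or boundary condition on the density. This includes a range where bounding the Kullback–Leibler divergence from $P$ and applying Pinsker's inequality provably cannot give the rate. We also treat data near a union of curved manifolds.

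Like the empirical risk minimizer of Oko et al., the Gibbs distribution is an idealization of training. We make no claim about gradient descent or computational cost.

### 1.2 Other related works

Appending a small network to improve a predictor comes from multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2023) used this idea to show that minimizers of the *population* loss over large networks are multicalibrated. Hoffmann et al. (2015) used injections between parameter sets to obtain posterior concentration in nonstandard losses. We combine these ideas with leave-one-out stability (Bousquet & Elisseeff, 2002) and chaining. Earlier oracle inequalities for Gibbs-trained networks, such as that of Steffen & Trabs (2022), concern the global squared error. Banerjee & Sarkar (2026) obtain local adaptivity by fitting a network separately around each point.

Our benchmark follows the idea of ideal spatial adaptation (Donoho & Johnstone, 1994). Diffusing local polynomials, and weighting the score error by the noise level in $W_1$, are ideas of Oko et al. Mimikos-Stamatopoulos et al. (2024) propagated score errors through the backward Kolmogorov equation, and Benton et al. (2024) used the martingale structure of the score to control discretization. Moment matching for Gaussian mixtures is as in Ghosal & van der Vaart (2001).

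## 2 Preliminaries

We observe $n$ independent draws from $P$ on $\mathbb R^d$. Put
$$M=2^{\lceil\log_2 n\rceil},\qquad J=4(\log_2M)^2 .$$
Constants $C$, the symbol $\lesssim$ and the phrase "$n$ large" depend only on $d$ and on fixed parameters such as $r,s,p$ and norm bounds. They do not otherwise depend on $P$. Throughout, $n$ is large. The symbol $\tilde O$ hides a factor $J^C$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\operatorname{clip}$ for coordinatewise projection onto $[-J,J]$.

**Diffusion modeling.** Let $\varphi_t$ be the density of $N(0,tI_d)$. The forward process is $X_t=X_0+B_t$, where $X_0\sim P$ and $B$ is a Brownian motion. It has density $p_t=P*\varphi_t$. Writing $X_t=X_0+\sqrt t Z$, we work with the rescaled score
$$\varepsilon(x,t)=\mathbb E[Z\mid X_t=x]=-\sqrt t\,\nabla\log p_t(x).$$

For $-J\le j<J$, the *$j$-th octave* is $I_j=\{2^j(1+m/M):1\le m\le M\}$. Set $\sigma_j=2^{j/2}$ and $w_j=\sigma_j\wedge1$. Let $\mu_j$ be the law of $(X_t,t)$ for $t$ uniform on $I_j$, and let $\|g\|_{\mu_j}=\int|g|_1\,d\mu_j$.

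Let $t_0=2^{-J}$, list the points of all octaves as $t_1<\dots<t_K=2^J$, and put $h_k=t_k-t_{k-1}$. Given a function $g$, the sampler starts from $Y_K\sim N(0,t_KI_d)$ and runs
$$Y_{k-1}=Y_k-\frac{h_k}{\sqrt{t_k}}\,g(Y_k,t_k)+\sqrt{h_k}\,\xi_k,\qquad Y=Y_0+\sqrt{t_0}\,\xi_0,$$
with independent standard Gaussians $\xi_k$. The law of $Y$ is denoted by $P_g$.

**Class of neural networks.** A network $\theta$ is a finite sequence of ReLU units. A unit is a finite list of (address, weight) pairs, and its value is the positive part of the weighted sum. Weights are dyadic rationals. An address names the constant $1$, a coordinate of the input $(x,t)$, or the unit $m$ places earlier. Missing units have value $0$. The output is $g_\theta=\operatorname{clip}(z-J)$, where $z$ collects the last $d$ units. Depth and width are unrestricted.

Write each unit in self-delimiting binary, so that a pair whose weight has $b$ digits costs $O(b+\log(m+d))$ bits, and add one bit per unit. Let $|\theta|$ be the total length. Kraft's inequality gives $\sum_\theta2^{-|\theta|}\le2$. Concatenation satisfies $|\theta\omega|=|\theta|+|\omega|$. We often use the same letter for a network and its output.

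**Score matching.** Each observation $X_{0,i}$ receives one time $\tau_i$, uniform on $\{t_1,\dots,t_K\}$, and one standard Gaussian $Z_i$. This is the sampling scheme in Section 4.1 of Oko et al., with each observation used exactly once as in Gao & Jiao (2026). Put
$$U_i=(X_{0,i}+\sqrt{\tau_i}Z_i,\ \tau_i),\qquad \zeta_i=\operatorname{clip}(Z_i),\qquad \mathcal L(\theta)=\sum_{i=1}^n|g_\theta(U_i)-\zeta_i|^2 .$$
We draw one network $\hat g$ from the Gibbs distribution
$$\rho(\theta)\propto2^{-|\theta|}e^{-\eta\mathcal L(\theta)},\qquad \eta=\frac1{80dJ^2},\tag{1}$$
and our estimator is $\hat P=P_{\hat g}$. Expectations include all randomness in training.

**Local minimax risk.** Let $\mathcal F_0$ be the measurable functions $\mathbb R^d\to[0,1]$, and let $\mathcal F_1$ be the $1$-Lipschitz ones among them. For $\gamma\in\{0,1\}$ put
$$\|\lambda\|_{(\gamma)}=\sup_{F\in\mathcal F_\gamma}\Big|\int F\,d\lambda\Big|,\qquad D_\gamma(P,P')=\|P-P'\|_{(\gamma)} .$$
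Thus $D_0$ is TV, and $D_1$ is the Wasserstein distance for the cost $|x-y|\wedge1$. We have $D_1\le W_1$, and $W_1\le2\sqrt d\,D_1$ on $[-1,1]^d$. So for data in that cube, our bounds hold for $W_1$ once the output is projected onto the cube.

Fix an integer $r\ge0$. The roughness of $P$ on a cube $Q$ is
$$\operatorname{osc}_P(Q)=\min_{\deg q\le r}\,\big|P-q(x)\,dx\big|(Q),$$
where $q$ is a polynomial and $|\lambda|$ is the total variation measure of $\lambda$. A *grid* $\mathcal D$ is a translate of the family of all half-open dyadic cubes, of all sizes.

**Definition 2.1.** The neighborhood $\mathcal N(P,\mathcal D)$ consists of the probability measures $P'$ such that
$$\tfrac12P\le P'\le2P\qquad\text{and}\qquad \tfrac12\operatorname{osc}_P(Q)\le\operatorname{osc}_{P'}(Q)\le2\operatorname{osc}_P(Q)\quad\text{for all }Q\in\mathcal D .$$
The *local minimax risk* at $P$ is
$$\mathfrak M_\gamma(P)=\sup_{\mathcal D}\ \inf_{\tilde P}\ \sup_{P'\in\mathcal N(P,\mathcal D)}\mathbb E_{P'}D_\gamma(\tilde P,P').$$
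Here $\tilde P$ ranges over all estimators based on $n$ draws from $P'$. It may depend on $P$, $\mathcal D$, $r$ and $\gamma$.

### 2.1 Assumptions

**Assumption 2.2.** $P(|X_0|>2^{J/4})\le1/n$.

Since $2^{J/4}\ge n^{\log_2n}$, every $P$ with a finite moment of some positive order eventually satisfies this. It is in force throughout. The next assumption is needed only for instance optimality in TV.

**Assumption 2.3.** Every cube of side $2^{-J/4}$ has mass at most $1/n$.

Every density in $L^{1+a}$, $a>0$, eventually satisfies it. Some such condition is necessary, because $\hat P$ always has a density.

## 3 Approximation of the true score

We approximate the score by a *chain* of networks $g_0,\dots,g_L$, each refining the previous one. Its cost on octave $j$ is
$$\operatorname{cost}_j=\sum_{l=0}^L\Big(\sqrt{\frac{q_lS_l}n}+\frac{S_l}n\Big),\qquad q_l=\mu_j(g_l\ne g_{l-1}),\quad S_l=|g_l|+|g_{l-1}|+J,\tag{2}$$
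with the conventions $q_0=1$ and $|g_{-1}|=0$.

**Definition 3.1.** A *patch of order $r$* is the image of a signed measure $q(z)\mathbf 1_H(z)\,dz$ under $G(z)=(z,\Gamma(z))$, up to a permutation of coordinates. Here $H\subset\mathbb R^k$ is an axis-parallel box with $0\le k\le d$. The maps $q$ and $\Gamma$ are polynomials of degree at most $r$, and $\Gamma$ is $r$-Lipschitz on $H$. All coefficients and endpoints are at most $2^{rJ}$ in absolute value.

For $k=0$ a patch is a weighted point mass, and for $k=d$ it is a polynomial on a box.

Let $\nu$ be a finite sum of patches of order $r$, divided into *blocks*. Let $N_i$ be the number of patches in block $i$. Let $m_i$ be the $P$-mass of the closed $3J\sigma_j$-neighborhood of their supports. Define
$$R_j(P)=\inf\Big\{\|(P-\nu)*\varphi_{\sigma_j^2/2}\|_1+\sum_i\Big(\sqrt{\frac{N_im_i}n}+\frac{N_i}n\Big)\Big\},\tag{3}$$
where the infimum is over all such sums and divisions. The empty sum gives $R_j\le1$.

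**Theorem 3.2.** For every fixed order $r$ and every $j$, there is a chain with
$$\|g_L-\varepsilon\|_{\mu_j}+\operatorname{cost}_j=\tilde O\big(R_j(P)+n^{-1/2}\big).$$

The formal proof is in Appendix A.

### 3.1 Proof overview

**Diffused patches.** The Gaussian convolution of a patch is computable to high accuracy in polylogarithmic time, and hence by a network of polylogarithmic length. The score is a ratio of two sums of such terms. In $L^1(p_t)$ the weight $p_t$ cancels the denominator. No density lower bound is needed, and $\nu$ need not be positive.

**Ordering the blocks.** We add blocks in decreasing order of mass per patch. Each new network contains all earlier blocks but changes the output only near the new ones. With this order, the cost of the chain splits into the sum in (3).

## 4 Generalization of the score network

The next theorem is the center of the argument. It is proved in Appendix B.

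**Theorem 4.1.** For every $P$, every octave $j$ and every chain $g_0,\dots,g_L$,
$$\mathbb E\|\hat g-\varepsilon\|_{\mu_j}\le5\,\|g_L-\varepsilon\|_{\mu_j}+CJ^3\operatorname{cost}_j .$$

The right side involves neither the size of $\hat g$ nor the difficulty of the other octaves. The proof uses no covering number. It has two steps.

**(i) Appending a correction.** A fixed suffix $\omega$ can read the output of any network and move it slightly toward $g_L$ on octave $j$. The map $\theta\mapsto\theta\omega$ is injective and multiplies the prior by $2^{-|\omega|}$. On average under $\rho$, it therefore cannot lower the loss by more than $|\omega|/\eta$. So the training residual is almost uncorrelated with $\operatorname{sign}(\hat g-g_L)$. This correlation is linear in the correction, which lets us telescope along the chain.

**(ii) Removing one example.** The population version of that correlation bounds the $L^1$ error, up to the approximation error of $g_L$. The effect of one example on $\rho$ is proportional to the $L^1$ error *at that example*. The generalization gap is then a small multiple of the quantity being bounded, and it can be absorbed.

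**Remark 4.2 (Switching is implicit).** With $L=0$, the theorem says that $\hat g$ achieves the best trade-off between approximation error and size on every octave at once. This confirms the suggestion of Oko et al. for Gibbs training with one global size penalty.

**Remark 4.3 (Memorization).** Replacing one observation changes $\eta\mathcal L$ by at most $1/20$, and so changes $\rho$ by a factor of at most $e^{1/10}$. Thus (1) is an exponential mechanism (McSherry & Talwar, 2007), and the trained network is $\frac1{10}$-differentially private.

## 5 Estimation error analysis

Girsanov's theorem requires squared errors, which would discard the gain of Theorem 4.1. We replace it by a bound that is linear in the $L^1$ error and needs no regularity of $g$. The proofs for this section are in Appendix C.

**Theorem 5.1.** For every measurable $g$ with values in $[-J,J]^d$ and $\gamma\in\{0,1\}$,
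$$D_\gamma(P_g,p_{2t_0})\lesssim J^2\sum_jw_j^\gamma\,\|g-\varepsilon\|_{\mu_j}+J^3n^{-1/2}.$$

Combining Theorems 3.2, 4.1 and 5.1 gives an oracle inequality for the generated distribution.

**Theorem 5.2.** For every fixed patch order and $\gamma\in\{0,1\}$,
$$\mathbb E D_\gamma(\hat P,P)\le D_\gamma(P,p_{2t_0})+\tilde O\Big(\max_jw_j^\gamma R_j(P)+n^{-1/2}\Big).$$
For $\gamma=1$ the first term is at most $\sqrt{2dt_0}\le1/n$.

### 5.1 Instance optimality in TV and $W_1$

On a cube $Q$ one can either ignore the roughness of $P$ or try to estimate it. The smaller of the two prices defines the quantity
$$V_\gamma(P)=\sup_{\mathcal D,\ \ell}\ (\ell\wedge1)^\gamma\sum_{Q\in\mathcal D\text{ of side }\ell}\min\Big\{\operatorname{osc}_P(Q),\ \sqrt{P(Q)/n}\Big\}.$$

**Theorem 5.3 (Main theorem).** Fix $d$ and $r$. There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $\gamma\in\{0,1\}$. Let $P$ satisfy Assumption 2.2, and also Assumption 2.3 if $\gamma=0$. Then
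$$\mathbb E D_\gamma(\hat P,P)\le(\log n)^C\big(V_\gamma(P)+n^{-1/2}\big)\qquad\text{and}\qquad V_\gamma(P)\le C\big(\mathfrak M_\gamma(P)+n^{-1/2}\big).$$
In particular,
$$\mathbb E D_\gamma(\hat P,P)=\tilde O\big(\mathfrak M_\gamma(P)+n^{-1/2}\big).$$

For example, let $P$ be uniform on a fixed bounded Lipschitz domain. For $\ell\le1$, only the $O(\ell^{1-d})$ cubes meeting the boundary contribute to $V_\gamma$, and each has mass $O(\ell^d)$. The error is therefore $\tilde O(n^{-(1+\gamma)/d}+n^{-1/2})$. For $d\ge3$ this is polynomially smaller than the minimax rate $n^{-(1+\gamma)/(d+2)}$ of a $B^1_{1,\infty}$ ball containing $P$.

### 5.2 Estimation rates in Besov spaces

Besov spaces are defined by moduli of smoothness, as in Oko et al. Since $B^s_{p,q}\subset B^s_{p,\infty}$, we take $q=\infty$.

**Corollary 5.4.** Let $0<p\le\infty$ and $s>d(1/p-1)_+$. Let $P_0$ have a density on $[-1,1]^d$ in a fixed ball of $B^s_{p,\infty}([-1,1]^d)$. For every data distribution $P$ satisfying Assumption 2.2 and $\gamma\in\{0,1\}$,
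$$\mathbb E D_\gamma(\hat P,P)=\tilde O\Big(D_\gamma(P,P_0)+n^{-\frac{s+\gamma}{2s+d}}+n^{-1/2}\Big).$$

For $P=P_0$ these are the minimax rates up to logarithms (Oko et al., 2023; Niles-Weed & Berthet, 2022). The result of Oko et al. requires $s>d(1/p-1/2)_+$. Below that line there is a real obstruction to arguing through the KL divergence.

**Proposition 5.5.** Let $0<p<2$ and $0<s<d(1/p-1/2)$. Over the densities on $[-1,1]^d$ with values in $[2^{-d-1},2^{1-d}]$ and $B^s_{p,\infty}$ seminorm at most $1$,
$$\inf_{\tilde P}\sup_P\ \mathbb E\sqrt{\mathrm{KL}(P\|\tilde P)}\gtrsim n^{-sp/(2d)} .$$
This is polynomially larger than $n^{-s/(2s+d)}$.

## 6 Error analysis with intrinsic dimensionality

Fix $1\le k\le d$ and $s>0$. Let $P_0$ be a probability measure that is a sum of a bounded number of pieces. Each piece is the image of $f(z)\,dz$, with $f\ge0$ on a fixed cube $H\subset\mathbb R^k$, under $G(z)=(z,\Gamma(z))$ up to a permutation of coordinates. Assume that $f$ lies in a fixed ball of $B^s_{1,\infty}(H)$ and $\Gamma$ in a fixed Hölder ball of order $s+1$. The pieces may intersect and their densities may vanish.

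**Theorem 6.1.** For every data distribution $P$ satisfying Assumption 2.2,
$$\mathbb E D_1(\hat P,P)=\tilde O\Big(D_1(P,P_0)+n^{-\frac{s+1}{2s+k}}+n^{-1/2}\Big).$$

The proof is in Appendix D. The exponent is the one obtained for smooth manifolds by Tang & Yang (2024). Here the model is not told $k$ or $s$, and the data only need to be close to such a measure in Wasserstein distance.

## 7 Conclusion

A single Gibbs-trained score network adapts to each noise level and each region of space, although it is trained on one global squared loss. Together with an $L^1$ stability bound for the sampler, this makes the diffusion model instance-optimal in TV and Wasserstein distance, up to logarithms and a parametric term.

The power of the logarithm grows with $d$, and we have not optimized it. The proof uses positive temperature and one noise draw per observation. Whether exact risk minimization, repeated noise draws or gradient descent give the same guarantee is not settled here.

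## References

- Azangulov, I., Deligiannidis, G., Rousseau, J. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv preprint.
- Bakry, D., Gentil, I., Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Banerjee, B., Sarkar, S. (2026). Training neural networks to be locally adaptive. arXiv:2611.22198.
- Benton, J., De Bortoli, V., Doucet, A., Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
- Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.
- Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.
- Chakraborty, S., Berthet, Q., Bartlett, P. L. (2026). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
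- DeVore, R. A., Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. AMS* 305.
- Donoho, D. L., Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.
- Dou, Z., Kotekal, S., Xu, Z., Zhou, H. H. (2024). From optimal score matching to optimal sampling. arXiv:2409.07032.
- Feldman, V., McMillan, A., Sivakumar, S., Talwar, K. (2024). Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.
- Fu, G., Suzuki, T., Lee, W. S., Nitanda, A. (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- Gao, Y., Jiao, Y. (2026). Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
- Ghosal, S., van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
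- Hébert-Johnson, U., Kim, M. P., Reingold, O., Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hoffmann, M., Rousseau, J., Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43.
- McSherry, F., Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mimikos-Stamatopoulos, N., Zhang, B. J., Katsoulakis, M. A. (2024). Score-based generative models are provably robust: an uncertainty quantification perspective. *NeurIPS*.
- Niles-Weed, J., Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.
- Oko, K., Akiyama, S., Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
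- Steffen, M. F., Trabs, M. (2022). A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392.
- Stéphanovitch, A., Aamari, E., Levrard, C. (2025). Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*.
- Tang, R., Yang, Y. (2024). Adaptivity of diffusion models to manifold structures. *AISTATS*.

## Appendix A. Approximation of the score function

Fix $j$, and let $\mathcal C=[-2^J,2^J)^d$.

### A.1 From circuits to networks

**Lemma A.1.** There is a set $\Omega\subset\mathcal C\times I_j$ with $\mu_j(\Omega^c)\le2/n$ and the following property. Consider a Boolean circuit with $S\le n^2$ gates that reads $t$ and the digits of $x$ down to $2^{-J^2}$. Suppose it outputs a point of $[-J,J]^d$ with $O(J)$ digits. Then some network of length $\tilde O(S+1)$ agrees with it on $\Omega$.

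*Proof.* Let $\delta=2^{-3J}$. For $z\in[0,1)$, the expression
$$b(z)=\big((z-\tfrac12)/\delta+1\big)_+-\big((z-\tfrac12)/\delta\big)_+$$
equals the first binary digit of $z$ unless $z\in(\frac12-\delta,\frac12)$. Start from $z=(x_i+2^J)/2^{J+1}$ and iterate $z\leftarrow2z-b(z)$ for $J^2+J+1$ steps.

The doubling map preserves Lebesgue measure. Extraction therefore fails on a set of $x_i$ of measure $O(J^22^J\delta)$. Each coordinate of $X_t$ has density at most $2^{J/2}$, so the failure probability is $o(1/n)$. By Assumption 2.2, $X_t\notin\mathcal C$ has probability at most $1/n+o(1/n)$.

The digits of $2^{-j}t-1-1/M$ are extracted exactly, since it is a multiple of $1/M$. On bits, AND is $(a+b-1)_+$ and NOT is $(1-a)_+$. The output is an affine function of its bits. ∎

### A.2 Diffused patches

**Lemma A.2.** Let $\nu$ be a patch of order $r$, and let $\delta_0=2^{-(d+2)J}$. There is a circuit with $J^C$ gates, reading $(x,t)\in\mathcal C\times I_j$ as above, that computes $\nu*\varphi_t(x)$ and the coordinates of $-\sqrt t\,\nabla(\nu*\varphi_t)(x)$ within $\delta_0$. Its outputs have $O(J)$ digits. They are exactly zero when $\operatorname{dist}(x,\operatorname{supp}\nu)>J\sqrt t$.

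*Proof.* The quantities are integrals over $H$ of $q(z)\varphi_t(x-G(z))$, multiplied by $1$ or by a coordinate of $(x-G(z))/\sqrt t$. They are bounded by $2^{CJ}$, and are $2^{CJ}$-Lipschitz in $x$ and in the parameters of the patch. Round $x$ and the parameters to $J^2$ binary places, rounding $H$ inward. This costs $2^{CJ-J^2}$, and afterwards $G$ is $(r+2)$-Lipschitz on $H$.

Let $\sigma\in[\sqrt t,2\sqrt t]$ be a power of two. The part of the integral where $|x-G(z)|\ge J\sqrt t$ is at most $2^{CJ}e^{-J^2/2}$. We may therefore restrict to the box
$$H'=H\cap\{z:|z_i-x_i|\le J\sigma\text{ for }i\le k\}.$$
Return zero if $H'$ is empty. Otherwise let $z_0$ be a corner of $H'$. If $|x-G(z_0)|>(1+2d(r+2))J\sigma$, then $|x-G(z)|\ge J\sigma$ on $H'$, and we again return zero.

In the remaining case $|x-G(z)|^2/(2t)\le CJ^2$ on $H'$. Replace the exponential by its Taylor polynomial of degree $C'J^2$, with error at most $2^{-J^2}$. Apart from powers of $t$ and $2\pi$, the integrand is now a polynomial of degree $O(J^2)$ in at most $d$ variables, with rational coefficients. It can be expanded and integrated over $H'$ exactly in time polynomial in $J$. The remaining factors can be approximated in polynomial time.

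This gives a circuit with $J^C$ gates, $O(J)$ output digits and error at most $\delta_0/4$. Finally, replace outputs of magnitude below $\delta_0/2$ by zero. At distance more than $J\sqrt t$ from the support, the true values are below $\delta_0/8$, so the outputs vanish. ∎

### A.3 Proof of Theorem 3.2

Choose $\nu$ and blocks for which the expression in (3) is at most $\min(1,2R_j)$. Then $\sum_iN_i\le n$. Put $\bar m_i=m_i+N_i/n$, and assign block $i$ to class $l$ if
$$2^{1-l}<\bar m_i/N_i\le2^{2-l}.$$
The classes are $l=1,\dots,L$ with $L\le J$. Let $N^{(l)}$ be the number of patches in class $l$, and let $N^{(\le l)}$ be the number in classes up to $l$.

Define $\Phi(a',p')=\operatorname{clip}(a'/p')$ if $p'>0$, and $\Phi(a',p')=0$ otherwise. For each $l\ge0$, add exactly the outputs of Lemma A.2 over all patches of classes up to $l$. This gives a density value $p'$ and a vector $a'$. Compute $\Phi(a',p')$ to accuracy $1/M$, with the same rounding rule for every $l$. Let $g_l$ be the resulting network from Lemma A.1. Then $S_l=\tilde O(1+N^{(\le l)})$.

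*Cost.* If class $l$ is empty, take $g_l=g_{l-1}$, so that $q_l=0$. Otherwise suppose that $g_l\ne g_{l-1}$ at $(X_t,t)\in\Omega$. Then $X_t$ is within $J\sqrt t$ of a patch of class $l$. Unless $|Z|>J$, the point $X_0$ is within $2J\sqrt t\le3J\sigma_j$ of that patch. Hence
$$q_l\le\frac3n+\sum_{i\in\text{class }l}m_i\le3\sum_{i\in\text{class }l}\bar m_i\le12\cdot2^{-l}N^{(l)}.$$
For $l\ge1$ it follows that $\sqrt{q_lS_l}=\tilde O(2^{-l/2}N^{(\le l)})$. Moreover,
$$2^{-l/2}N^{(\le l)}\le\sum_{l'\le l}2^{-l'/2}N^{(l')}\le\sum_i\sqrt{N_i\bar m_i}.$$
Since $\sqrt{N_i\bar m_i/n}\le\sqrt{N_im_i/n}+N_i/n$, we obtain $\operatorname{cost}_j=\tilde O(R_j+n^{-1/2})$.

*Accuracy.* For real numbers $a',p'$, for $p\ge0$ and for $|v|\le J$,
$$p\,|\Phi(a',p')-v|\le|a'-pv|+3J|p'-p|.\tag{4}$$
Indeed, if $p'\le0$, the left side is at most $Jp\le J|p-p'|$. If $p'>0$, it is at most $p'|a'/p'-v|+2J|p-p'|$, and (4) follows.

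Let $e=\|(P-\nu)*\varphi_{\sigma_j^2/2}\|_1$. For $t\in I_j$ we have $t-\sigma_j^2/2\ge t/2$. Young's inequality gives
$$\|(P-\nu)*\varphi_t\|_1\le e,\qquad\sqrt t\,\|\partial_i((P-\nu)*\varphi_t)\|_1\le\sqrt2\,e.$$
The numerical errors integrate over $\mathcal C$ to at most $n\delta_0\operatorname{vol}(\mathcal C)\le1/n$. Apply (4) in each coordinate with $p=p_t(x)$ and $v=\operatorname{clip}(\varepsilon_i(x,t))$, and integrate over $\Omega$. Clipping $\varepsilon_i$ costs at most $\mathbb E(|Z_i|-J)_+\le1/n$, by Jensen's inequality. The set $\Omega^c$ costs $O(J/n)$. Therefore $\|g_L-\varepsilon\|_{\mu_j}\lesssim J(e+1/n)$. ∎

## Appendix B. Generalization of the score network

The pairs $(U_i,\zeta_i)$ are i.i.d. Let $\mu$ be the law of $U_1$, and let $f(u)=\mathbb E[\zeta_1\mid U_1=u]\in[-J,J]^d$. By Jensen's inequality, $\|f-\varepsilon\|_{\mu_j}\le1/n$. Let $A=\mathbb R^d\times I_j$, so that the restriction of $\mu$ to $A$ is $\mu_j/(2J)$.

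Let $\operatorname{sgn}_M(v)$ be the coordinatewise projection of $Mv$ onto $[-1,1]$. Define
$$\psi_l^\theta(u)=\mathbf 1_A(u)\operatorname{sgn}_M\big(g_\theta(u)-g_l(u)\big),\qquad\psi_{-1}^\theta=0,$$
and
$$\Xi=\mathbb E\,\mathbb E_{\theta\sim\rho}\big\langle\psi_L^\theta(U_1),\ g_\theta(U_1)-\zeta_1\big\rangle .$$
We bound $\Xi$ from above and from below.

### B.1 Appending a correction

**Lemma B.1.** $2J\,\Xi\le CJ^3\operatorname{cost}_j$.

*Proof.* Fix $l$, and let $\chi^\theta=\psi^\theta_l-\psi^\theta_{l-1}$. Then $|\chi^\theta|^2\le4d\,\mathbf 1_{A_l}$, where $A_0=A$ and $A_l=A\cap\{g_l\ne g_{l-1}\}$ for $l\ge1$. Note that $\mu(A_l)=q_l/(2J)$.

Let $\alpha\in[1/M,1]$ be a power of two. There is a suffix $\omega$ with $|\omega|\le CS_l$ such that, for *every* $\theta$ and at all grid times,
$$g_{\theta\omega}=\operatorname{clip}(g_\theta-\alpha\chi^\theta).$$
It is built as follows.

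- Recover $g_\theta=z-(z-2J)_+-J$ from the last $d$ units $z\ge0$ of $\theta$.
- Append copies of $g_l$ and, if $l\ge1$, of $g_{l-1}$. In each copy, delete references to missing units and pad with zero units if necessary.
- Form the values of $\operatorname{sgn}_M$. Form also $b=\mathbf 1\{t\in I_j\}$, which on the time grid is a combination of four ReLUs.
- Multiply by $b$, using $bv=(v+2b-1)_+-b$ for $|v|\le1$.
- End with the $d$ units $(g_\theta-\alpha\chi^\theta+J)_+$.

Apart from the copies, there are $O(d)$ units, whose weights have $O(J)$ digits. Addresses are relative, so $\omega$ does not depend on $\theta$.

The map $\theta\mapsto\theta\omega$ is injective. Hence
$$1\ge\sum_\theta\rho(\theta\omega)=2^{-|\omega|}\,\mathbb E_{\theta\sim\rho}\,e^{\eta(\mathcal L(\theta)-\mathcal L(\theta\omega))}.$$
By Jensen's inequality, $\mathbb E_\rho[\mathcal L(\theta)-\mathcal L(\theta\omega)]\le|\omega|/\eta$. Clipping cannot increase the distance to $\zeta_i$, so
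$$\mathcal L(\theta)-\mathcal L(\theta\omega)\ge\sum_i\Big(2\alpha\langle\chi^\theta(U_i),g_\theta(U_i)-\zeta_i\rangle-4d\alpha^2\mathbf 1_{A_l}(U_i)\Big).$$
Taking expectations and using the symmetry of the examples,
$$\mathbb E\,\mathbb E_\rho\langle\chi^\theta(U_1),g_\theta(U_1)-\zeta_1\rangle\le\frac{CS_l}{\alpha\eta n}+2d\alpha\,\mu(A_l).$$
Choose $\alpha$ within a factor of two of $1\wedge\sqrt{S_l/(\eta n\mu(A_l))}$, which is at least $n^{-1/2}$. The right side is then at most a constant times
$$\sqrt{\frac{\mu(A_l)S_l}{\eta n}}+\frac{S_l}{\eta n}.$$
Sum over $l$ and use $\eta^{-1}=80dJ^2$. ∎

### B.2 Removing one example

Let $\rho'$ be the Gibbs distribution of examples $2,\dots,n$. Put
$$e_\theta=|g_\theta(U_1)-f(U_1)|_1,\qquad\mathcal E=\mathbb E\big[\mathbf 1_A(U_1)\,\mathbb E_{\rho'}e_\theta\big].$$

**Lemma B.2.** We have $e^{-1/5}\le\rho/\rho'\le e^{1/5}$, and
$$\Xi\ge\tfrac12\mathcal E-2\int_A|g_L-f|_1\,d\mu-\frac{d\,\mu(A)}M .$$

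*Proof.* Let $\Delta_\theta=\eta\big(|g_\theta(U_1)-\zeta_1|^2-|f(U_1)-\zeta_1|^2\big)$. Then $\rho=\rho'e^{-\Delta}/\mathbb E_{\rho'}e^{-\Delta}$, and
$$|\Delta_\theta|\le4\eta Je_\theta\le8d\eta J^2=\tfrac1{10}.$$
This proves the first claim. It also gives
$$\sum_\theta|\rho(\theta)-\rho'(\theta)|\le\frac{2\,\mathbb E_{\rho'}|e^{-\Delta}-1|}{\mathbb E_{\rho'}e^{-\Delta}}\le8e^{1/5}\eta J\,\mathbb E_{\rho'}e_\theta.\tag{5}$$
In $\Xi$, split $g_\theta-\zeta_1$ as $(g_\theta-f)+(f-\zeta_1)$.

For real $y,g,f$ we have
$$\operatorname{sgn}_M(y-g)\,(y-f)\ge|y-f|-2|g-f|-1/M.$$
The first part therefore contributes at least $e^{-1/5}\mathcal E-2\int_A|g_L-f|_1\,d\mu-d\,\mu(A)/M$.

The second part has mean zero if $\rho$ is replaced by $\rho'$, because $\rho'$ is independent of $(U_1,\zeta_1)$. Its integrand is bounded in absolute value by $2dJ\,\mathbf 1_A(U_1)$. By (5), it contributes at least $-16e^{1/5}d\eta J^2\mathcal E=-\frac15e^{1/5}\mathcal E$.

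Finally, $e^{-1/5}-\frac15e^{1/5}>\frac12$. ∎

*Proof of Theorem 4.1.* Since $\rho\le e^{1/5}\rho'$ and $U_1$ is independent of $\rho'$,
$$\mathbb E\|\hat g-f\|_{\mu_j}\le2J\,e^{1/5}\mathcal E.$$
By Lemmas B.1 and B.2, the right side is at most $4e^{1/5}\|g_L-f\|_{\mu_j}+CJ^3\operatorname{cost}_j+C/n$. Now $4e^{1/5}<5$, replacing $f$ by $\varepsilon$ costs $O(1/n)$, and $\operatorname{cost}_j\ge1/n$. ∎

## Appendix C. Estimation error analysis

### C.1 Proof of Theorem 5.1

Fix $F\in\mathcal F_\gamma$. Write
$$T_sH=H*\varphi_s,\qquad\beta=\sqrt d\,J,\qquad b_k=-g(\cdot,t_k)/\sqrt{t_k},\qquad a_k=(\sqrt{t_k}\wedge1)^\gamma.$$
Then $|b_k|\le\beta/\sqrt{t_k}$. The functions $u_k(x)=\mathbb E[F(Y)\mid Y_k=x]$ satisfy
$$u_0=T_{t_0}F,\qquad u_k(x)=v_k(x+h_kb_k(x)),\quad\text{where }v_k=T_{h_k}u_{k-1}.$$
Set $v_0=u_0$, $r_k=u_k-v_k$ and $\Lambda_k=\operatorname{Lip}(v_k)$. Then $r_0=0$, and for $k\ge1$,
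$$\|r_k\|_\infty\le\Lambda_k\beta h_k/\sqrt{t_k}.\tag{6}$$

**Lemma C.1.** $\Lambda_k\le100\beta^2a_k/\sqrt{t_k}$ for all $k$.

*Proof.* We use $\operatorname{Lip}(T_sH)\le\|H\|_\infty/\sqrt s$ and $\operatorname{Lip}(T_sH)\le\operatorname{Lip}(H)$. These give $\operatorname{Lip}(T_sF)\le(\sqrt s\wedge1)^\gamma/\sqrt s$, and in particular $\Lambda_0\le a_0/\sqrt{t_0}$.

From step $m$ onward, the sampler moves in expectation by at most $2\beta\sqrt{t_m}+\sqrt{dt_m}$. Hence $\|u_m-F\|_\infty\le3\beta a_m$, and
$$\operatorname{Lip}(T_su_m)\le4\beta a_k/\sqrt s\qquad(m\le k,\ s\le t_k).\tag{7}$$

We argue by induction on $k$. Let $c=1/(128\beta^2)$. Let $m$ be the largest index with $t_k-t_m\ge ct_k$, or $m=0$ if there is none. Since $1/M\le c$, we have $t_k-t_m\le2ct_k$ and $t_m\ge t_k/2$. Unrolling the recursion gives
$$v_k=T_{t_k-t_m}u_m+\sum_{m<l<k}T_{t_k-t_l}r_l .$$
The first term has Lipschitz constant at most $46\beta^2a_k/\sqrt{t_k}$. This follows from (7) if $t_k-t_m\ge ct_k$, and from the bound on $\Lambda_0$ otherwise.

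Because $h_l\le h_{l+1}$,
$$\sum_{m<l<k}\frac{h_l}{\sqrt{t_k-t_l}}\le\int_{t_m}^{t_k}\frac{ds}{\sqrt{t_k-s}}\le2\sqrt{2ct_k}.$$
By (6) and the induction hypothesis, the sum therefore has Lipschitz constant at most
$$100\beta^3a_k\cdot\frac2{t_k}\cdot2\sqrt{2ct_k}=\frac{50\beta^2a_k}{\sqrt{t_k}}.$$
Adding the two bounds closes the induction. ∎

We have $\int F\,dP_g=\mathbb Eu_K(Y_K)$ and $\int Fp_{2t_0}=\mathbb Eu_0(X_{t_0})$. The TV distance between $Y_K$ and $X_{t_K}$ is at most $\mathbb E[1\wedge(|X_0|/\sqrt{t_K})]\le2/n$. It remains to sum the differences $\mathbb Eu_k(X_{t_k})-\mathbb Eu_{k-1}(X_{t_{k-1}})$.

Let $s_k=\nabla\log p_{t_k}$. Let $\pi_x$ be the law of $X_{t_{k-1}}$ given $X_{t_k}=x$, and let $\pi'_x=N(x+h_ks_k(x),h_kI_d)$. The $k$-th difference is the expectation over $x\sim p_{t_k}$ of
$$\big[v_k(x+h_kb_k(x))-v_k(x+h_ks_k(x))\big]+\int u_{k-1}\,d(\pi'_x-\pi_x).\tag{8}$$

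*Score error.* By Lemma C.1 and $h_k/t_k\le1/M$, the bracket is at most $100\beta^2a_kM^{-1}|g-\varepsilon|(x,t_k)$ in absolute value. Taking expectations and summing over octave $j$ gives at most $CJ^2w_j^\gamma\|g-\varepsilon\|_{\mu_j}$.

*Discretization error.* For a Gaussian $\pi'$ with covariance $hI_d$, the Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014) state that
$$W_1(\pi,\pi')^2\le2h\,\mathrm{KL}(\pi\|\pi'),\qquad\mathrm{KL}(\pi\|\pi')\le\frac h2\int\Big|\nabla\log\frac{d\pi}{d\pi'}\Big|^2d\pi .$$
Write $u_{k-1}=v_{k-1}+r_{k-1}$. Apply the first inequality to $v_{k-1}$, and Pinsker's inequality with (6) to $r_{k-1}$. Since $\beta^2\le M$, the integral in (8) is at most $C\Lambda_{k-1}\sqrt{h_k\mathrm{KL}(\pi_x\|\pi'_x)}$ in absolute value.

By Bayes' formula, $\nabla_y\log(d\pi_x/d\pi'_x)(y)=s_{k-1}(y)-s_k(x)$. Also $\int s_{k-1}\,d\pi_x=s_k(x)$, because $\nabla p_{t_k}=(\nabla p_{t_{k-1}})*\varphi_{h_k}$. With $\mathcal I_k=\mathbb E|s_k(X_{t_k})|^2\le d/t_k$, we obtain
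$$\mathbb E\,\mathrm{KL}(\pi_x\|\pi'_x)\le\tfrac12h_k(\mathcal I_{k-1}-\mathcal I_k).$$
So the expected error of step $k$ is at most $CJ^2M^{-1}\sqrt{t_k(\mathcal I_{k-1}-\mathcal I_k)}$.

Over octave $j$, the sum of $t_k(\mathcal I_{k-1}-\mathcal I_k)$ is at most $2^{j+1}\cdot d/2^j=2d$. By the Cauchy–Schwarz inequality, each of the $2J$ octaves contributes at most $CJ^2M^{-1/2}$. ∎

### C.2 The upper bound in Theorem 5.3

Fix $j$ and put $\sigma=2^{\lfloor j/2\rfloor}$, so that $\sigma\le\sigma_j\le\sqrt2\sigma$.

**Lemma C.2.** Let $\lambda$ be a finite positive measure on a cube $Q$ of side $\sigma$. There is a positive measure $\nu$ of the same mass, with at most $(J+1)^d$ atoms in $\overline Q$, such that
$$\|(\lambda-\nu)*\varphi_{\sigma_j^2/2}\|_1\le\lambda(Q)/n.$$

*Proof.* Carathéodory's theorem gives such a $\nu$ with the same moments as $\lambda$ up to total degree $J$. Center $Q$ at the origin and let $s=\sigma_j^2/2$. In terms of Hermite polynomials,
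$$\varphi_s(x-y)=\varphi_s(x)\sum_{k\ge0}\frac1{k!}\Big(\frac{|y|}{\sqrt s}\Big)^k\mathrm{He}_k\Big(\frac{\langle x,y\rangle}{|y|\sqrt s}\Big).$$
The $k$-th term is a polynomial of degree $k$ in $y$. For $y\in\overline Q$ its $L^1(dx)$ norm is at most $d^{k/2}/\sqrt{k!}$. The terms with $k\le J$ cancel, and $\sum_{k>J}d^{k/2}/\sqrt{k!}\le1/(2n)$. ∎

**Lemma C.3.** For a patch order depending only on $d$ and $r$, we have $w_j^\gamma R_j(P)=\tilde O(V_\gamma(P)+n^{-1/2})$.

*Proof.* Let $\kappa\in[32J,64J)$ be a power of two. Let $Q$ be a standard dyadic cube of side $\ell\ge\sigma$. Its closed $5J\ell$-neighborhood has width less than $\kappa\ell/2$ in each coordinate. So it lies in a cube $Q^*$ of one of the $2^d$ tilings of side $\kappa\ell$ shifted by $\{0,\kappa\ell/2\}^d$. Note that $5J\ell\ge3J\sigma_j$. Put
$$v(Q)=\min\Big\{\operatorname{osc}_P(Q^*),\ \sqrt{P(Q^*)/n}\Big\}.$$
Each tiling is one level of a grid, each $Q^*$ arises from at most $\kappa^d$ cubes, and $\kappa\ell\ge\sigma_j$. Therefore
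$$w_j^\gamma\sum_{Q\text{ of side }\ell}v(Q)\le(2\kappa)^dV_\gamma(P).\tag{9}$$

Call $Q$ *rough* if $\operatorname{osc}_P(Q^*)>\sqrt{P(Q^*)/n}$. Since $\operatorname{osc}_P(Q^*)\le P(Q^*)$, a rough cube has $P(Q^*)>1/n$. Hence $v(Q)=\sqrt{P(Q^*)/n}>1/n$ for such a cube.

Start from the $2^d$ cubes of side $2^J$ that form $\mathcal C$. Repeatedly split every rough cube whose side exceeds $\sigma$. Assign one block to each leaf $Q$ of the resulting tree.

- *If $Q$ is not rough,* use the best polynomial on $Q$. Its $L^1$ norm on $Q$ is at most $2$, so its coefficients are at most $2^{CJ}$. Its error is $\operatorname{osc}_P(Q)\le\operatorname{osc}_P(Q^*)=v(Q)$. If $Q$ has a parent $Q'$, then $Q'$ is rough and the block has $m_i\le P(Q'^*)$. Its charge in (3) is then at most $2v(Q')$. For a root the charge is at most $2n^{-1/2}$.
- *If $Q$ is rough,* its side is $\sigma$. Use the atoms that Lemma C.2 gives for $P|_Q$. The error is at most $P(Q)/n$, and the charge is at most $2(J+1)^dv(Q)$.

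The mass outside $\mathcal C$ is at most $1/n$. Each parent has $2^d$ children, and the tree has at most $2J$ levels. Summing with (9) proves the lemma. ∎

Theorem 5.2 and Lemma C.3 give the upper bound for $\gamma=1$. For $\gamma=0$ it remains to bound $D_0(P,p_{2t_0})$.

Let $\ell_*=2^{-J/4}$. By Assumption 2.3, cubes of side $\ell_*$ satisfy $\operatorname{osc}_P(Q)\le P(Q)\le\sqrt{P(Q)/n}$. The best piecewise polynomial $f$ on these cubes therefore has $|P-f|(\mathbb R^d)\le V_0(P)$. Also $\|f\|_1\le2$. By equivalence of norms on polynomials, its BV seminorm is at most $C/\ell_*$. For any integrable $f$ of bounded variation,
$$D_0(P,p_{2t_0})\le|P-f|(\mathbb R^d)+C\sqrt{t_0}\,|f|_{BV}.\tag{10}$$
Here the right side is at most $V_0(P)+C2^{-J/4}$. ∎

### C.3 The lower bound in Theorem 5.3

Fix a grid $\mathcal D$ and a side $\ell$. Let $a=(\ell\wedge1)^\gamma$ and $v_Q=\min\{\operatorname{osc}_P(Q),\sqrt{P(Q)/n}\}\le P(Q)$. Sort the cubes of side $\ell$ by their position modulo $3$. One class contains a finite family $\mathcal Q$ that carries at least a fraction $3^{-d}/2$ of $\sum_Qv_Q$. Its cubes are at mutual distance at least $2\ell$, and we may assume $v_Q>0$ on $\mathcal Q$. For $\xi\in\{\pm1\}^{\mathcal Q}$ define
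$$\lambda_\xi=P+\frac18\sum_{Q\in\mathcal Q}\xi_Qv_Q\,P(\cdot\mid Q),\qquad Z_\xi=\lambda_\xi(\mathbb R^d)\in[\tfrac78,\tfrac98],\qquad P_\xi=\lambda_\xi/Z_\xi .$$

*Membership in the neighborhood.* We have $\frac78P\le\lambda_\xi\le\frac98P$. On a cube of $\mathcal D$ with side at most $\ell$, the measure $\lambda_\xi$ is a multiple of $P$, with a factor in $[\frac78,\frac98]$. On a larger cube $Q'$,
$$|\operatorname{osc}_{\lambda_\xi}(Q')-\operatorname{osc}_P(Q')|\le\frac18\sum_{Q\subset Q'}\operatorname{osc}_P(Q)\le\frac18\operatorname{osc}_P(Q').$$
The last step holds because the best polynomial on $Q'$ is a competitor on each $Q$. After division by $Z_\xi$, all factors lie in $[\frac79,\frac97]$. Hence $P_\xi\in\mathcal N(P,\mathcal D)$.

*Indistinguishability.* Let $\xi$ and $\xi'$ differ only at $Q$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$,
$$\big\|\sqrt{\lambda_\xi}-\sqrt{\lambda_{\xi'}}\big\|_2^2\le\frac{v_Q^2}{32P(Q)}\le\frac1{32n}.$$
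Normalization multiplies this by at most $4/Z_\xi$, which gives $1/(7n)$. The $n$-fold products are therefore within TV distance $7^{-1/2}<\frac12$.

*Separation.* The functions $F_Q(x)=\frac a2\big(1-\operatorname{dist}(x,Q)/\ell\big)_+$ are positive on disjoint sets, and $\frac12+\sum_Q\pm F_Q\in\mathcal F_\gamma$ for every choice of signs. So every estimator satisfies
$$D_\gamma(\tilde P,P_\xi)\ge\sum_{Q\in\mathcal Q}\Big|\int F_Q\,d\tilde P-\int F_Q\,d\lambda_\xi\Big|-\frac12|Z_\xi-1|.$$
Moreover, $\int F_Q\,d\lambda_\xi=\int F_Q\,dP+a\xi_Qv_Q/16$.

Average over uniform $\xi$, pairing vectors that differ only at $Q$. By the two-point bound, the $Q$-th term has mean at least $\frac12\cdot\frac{av_Q}8\cdot\frac12$. Also $\mathbb E_\xi|Z_\xi-1|\le\frac18(\sum_Qv_Q^2)^{1/2}\le\frac18n^{-1/2}$. Therefore
$$\mathfrak M_\gamma(P)\ge\frac a{32}\sum_{Q\in\mathcal Q}v_Q-\frac1{16\sqrt n}.$$
Taking the supremum over $\mathcal D$ and $\ell$ completes the proof of Theorem 5.3. ∎

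### C.4 Proof of Corollary 5.4

For a measurable set $E$, the function $(\sqrt s\wedge1)^\gamma\,T_s\mathbf 1_E$ belongs to $\mathcal F_\gamma$. Hence $w_j^\gamma\|\lambda*\varphi_{\sigma_j^2/2}\|_1\le3\|\lambda\|_{(\gamma)}$ for every finite signed measure $\lambda$. We use this in two ways, each with a single block in (3). Recall that $R_j\le1$, so the term $N/n$ can be absorbed.

First, if $\nu$ is a sum of $N$ patches, then
$$w_j^\gamma R_j(P)\le3D_\gamma(P,P_0)+3\|P_0-\nu\|_{(\gamma)}+2w_j^\gamma\sqrt{N/n}.\tag{11}$$
Second, suppose that the support of $P_0$ meets $O(w_j^{-k})$ dyadic cubes of side $2^{\lfloor j/2\rfloor}$. Applying Lemma C.2 to $P_0$ on each cube gives
$$w_jR_j(P)\le3D_1(P,P_0)+\tilde O\big(w_j^{1-k/2}n^{-1/2}+n^{-1}\big).\tag{12}$$

We need the following case of Lemma 2 of Suzuki (2019), restated with its coefficient bound in Appendix F.4 of Oko et al. Let $s>d(1/p-1)_+$. Every function in a fixed ball of $B^s_{p,\infty}([-1,1]^d)$ is within $O(N^{-s/d})$ in $L^1([-1,1]^d)$ of a linear combination of $N$ dyadic tensor-product B-splines. These have fixed degree, levels $O(\log N)$ and coefficients $N^{O(1)}$.

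Take $h=n^{-1/(2s+d)}$ and $N=\lceil h^{-d}\rceil$. Let $\nu$ be this approximation to the density of $P_0$, restricted to the cube. It is a sum of $O(N)$ patches of a fixed order. It satisfies $\|P_0-\nu\|_1\lesssim h^s$ and $|\nu|_{BV}=n^{O(1)}$. Also $\sqrt{N/n}\lesssim h^s$.

For $\gamma=0$, (11) gives $R_j(P)\lesssim D_0(P,P_0)+h^s$ for all $j$. Inequality (10) gives the same bound for $D_0(P,p_{2t_0})$.

For $\gamma=1$ and $\sigma_j\le h$, inserting $\nu$ directly in (3) gives $w_jR_j(P)\lesssim D_1(P,P_0)+w_jh^s$, and $w_jh^s\le h^{s+1}$. For $\sigma_j>h$, use (12) with $k=d$. On $[h,1]$ the function $w^{1-d/2}n^{-1/2}$ is at most $h^{s+1}+n^{-1/2}$. Theorem 5.2 finishes the proof. ∎

### C.5 Proof of Proposition 5.5

Let $\ell=n^{-1/d}$ and $N=\lfloor n^{1-sp/d}\rfloor$. Choose $N$ disjoint cubes $x_i+[0,\ell)^d$ in $[-1,1]^d$. Let $b\ne0$ be a smooth function of mean zero supported in $(0,1)^d$. For $\xi\in\{\pm1\}^N$ consider the density
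$$2^{-d}\Big(1+c\sum_i\xi_i\,b\big((x-x_i)/\ell\big)\Big).$$
Its $L^p$ modulus of smoothness of order $m=\lfloor s\rfloor+1$ at step $t$ is at most $Cc\,(N/n)^{1/p}\min(1,t/\ell)^m$. Its seminorm is therefore at most $Cc\,\ell^{-s}(N/n)^{1/p}\le Cc$. For small $c$ it belongs to the class.

Changing one sign gives squared Hellinger distance of order $c^2/n$. For small $c$, the corresponding $n$-fold products are within TV distance $\frac12$. Given $\tilde P$, guess each sign by Hellinger proximity on its cube, and let $\phi$ be the fraction of wrong guesses. Under uniform $\xi$ we have $\mathbb E\phi\ge\frac14$.

By the triangle inequality, each wrong guess contributes at least a constant times $1/n$ to the squared Hellinger distance. That distance is at most the KL divergence. Hence
$$\sqrt{\mathrm{KL}}\gtrsim\sqrt{\phi N/n}\ge\phi\sqrt{N/n},$$
and taking expectations proves the claim. ∎

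## Appendix D. Error analysis with intrinsic dimensionality

*Proof of Theorem 6.1.* Let $h=n^{-1/(2s+k)}$. For each piece, partition $H$ into equal cubes of side comparable to $h$. On each cube, let $\Pi f$ be the polynomial of degree at most $\lfloor s\rfloor$ that has the same moments as $f$ up to that degree.

The projection $\Pi$ is bounded on $L^1$ uniformly in $h$. Whitney's estimate bounds the best piecewise polynomial $L^1$ error by a constant times the $L^1$ modulus of smoothness of order $\lfloor s\rfloor+1$ at step $h$ (see DeVore & Popov, 1988). Hence $\|f-\Pi f\|_1\lesssim h^s$.

The difference $f-\Pi f$ has mean zero on each cube. For $F\in\mathcal F_1$, the function $F\circ G$ varies by $O(h)$ on each cube. Therefore
$$\Big|\int(F\circ G)\,(f-\Pi f)\,dz\Big|\lesssim h^{s+1}.$$
Next replace $\Gamma$ on each cube by its Taylor polynomial. This moves each point by $O(h^{s+1})$, and $\|\Pi f\|_1\lesssim1$. We obtain a sum $\nu$ of $O(h^{-k})$ patches of a fixed order with $\|P_0-\nu\|_{(1)}\lesssim h^{s+1}$.

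For $\sigma_j\le h$, (11) gives
$$w_jR_j(P)\lesssim D_1(P,P_0)+h^{s+1}+h\sqrt{h^{-k}/n}\lesssim D_1(P,P_0)+h^{s+1}.$$
For $\sigma_j>h$, a bounded number of Lipschitz graphs meets $O(w_j^{-k})$ cubes of side $2^{\lfloor j/2\rfloor}$. So (12) applies and gives $\tilde O\big(D_1(P,P_0)+h^{s+1}+n^{-1/2}\big)$. Theorem 5.2 completes the proof. ∎
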